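# GREEDY KNOT INSERTION IN DYNAMIC PENALIZED SPLINES: EXPLORATION BY NOISE

Claude

*Autonomous unpublished manuscript*

*Abstract:* The dynamic penalized spline of Xue and Yao (2022) reads each observation once and adds knots where the current fit is roughest. Its theory assumes that the gaps between knots shrink at a prescribed rate, and leaves open whether the insertion rule produces such knots. We analyze the estimator and the rule together. We assume a random design with density bounded above and below, sub-Gaussian errors, a regression function $f_0$ with bounded $q$th derivative ($q\ge2$), a penalty parameter of order $n^{1/(2q+1)}$, and about $n^\nu$ knots.

If $1/(2q+1)<\nu<1$ and there are sufficiently many equally spaced initial knots, then with high probability the noise drives knots into every part of the domain. On that event the fit is uniformly equivalent to the full-data smoothing spline and has the minimax $L^2$ rate. No exponent $\nu<1/(2q+1)$ can give this rate. In a narrower range of $\nu$, which is $(3/5,4/5)$ for $q=2$, the event has probability one for any initial knots. If $f_0^{(q)}$ is continuous, the long-run knot distribution on this event is within constant factors of the density proportional to $(|f_0^{(q)}|+s)^{2/(2q+1)}$, where $s>0$ is an explicit noise level. With a deterministic penalty we then also obtain pointwise confidence intervals. For $\nu<1/(2q+4)$, the same algorithm can be inconsistent.

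*Key words and phrases:* Adaptive knots, convergence rate, greedy algorithm, nonparametric regression, streaming data.

## 1. Introduction

Consider observations that arrive one at a time from the model
$$y_i=f_0(x_i)+\varepsilon_i,\qquad x_i\in[0,1].$$
If all of them could be stored, a standard estimate of $f_0$ would be the smoothing spline
$$\hat f_n=\operatorname*{argmin}_{f\in H^q}\ \sum_{i=1}^n\{y_i-f(x_i)\}^2+\lambda_n\int_0^1\{f^{(q)}(x)\}^2dx. \tag{1.1}$$
A penalized spline restricts the minimization to splines with given knots. Claeskens, Krivobokova and Opsomer (2009), Xiao (2019), and Huang and Su (2021) study it for knots that are fixed in advance and have a bounded mesh ratio.

For streams, Xue and Yao (2022) introduced a version that keeps only summary statistics and lets the knot set grow. Following Yuan and Zhou (2012), they place each new knot where an estimated bound on the local approximation error is largest. They obtain the $L^2$ rate $n^{-2q/(2q+1)}$ under the assumption that the largest gap $\Delta_n$ satisfies $E\Delta_n=O(n^{-\nu})$, with $\nu>(2q-1)/\{(2q+1)(2q-3)\}$. This assumption is not verified for their rule. They also suggest, without proof, a limiting knot density roughly proportional to $|f_0^{(q)}|^{1/q}$.

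Later work avoids the feedback between fit and knots, or restricts it. Zhang and Simon (2022) and Quan and Lin (2024) reach the optimal rate with nearly minimal memory by using predetermined bases. Yi, Wang and Zhao (2026) choose knots from the curvature of the previous fit, subject to admissibility conditions on the mesh. To our knowledge, not even consistency has been established for the unrestricted rule.

There is a real reason to doubt the rule. A feature of $f_0$ that is orthogonal to the current spline space does not appear in the fit. It attracts no knots, so it may stay invisible. Related failures of greedy refinement are familiar in approximation theory (Binev and DeVore (2004)). We show that this failure occurs when knots are added slowly.

Our main result is that noise prevents it once $\nu>1/(2q+1)$, with high probability if the initial mesh is fine and equally spaced. At the optimal penalty, the noise in the $q$th derivative of the fit has the same order as the signal. New observations keep changing this noise, so a long gap cannot continue to look smooth. A comparable effect, caused by random covariates, is known for greedy bandit algorithms (Kannan et al. (2018)).

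The threshold is the smallest that any choice of knots could have. For $q=2$ it is $1/5$, compared with $3/5$ in the earlier theorem. The analysis also shows that the rule violates $E\Delta_n=O(n^{-\nu})$, and that the suggested knot density needs both a different exponent and a noise term.

Section 2 describes the algorithm. Section 3 states the results and their limits. Section 4 contains all proofs.

## 2. Methodology and Algorithm

### 2.1. Dynamic penalized spline estimation

Fix integers $p\ge q\ge2$. A knot set $\kappa$ contains $0$ and $1$ and divides $[0,1]$ into *cells*. Let $\mathbb S(\kappa)$ be the space of $C^{p-1}$ functions that are polynomials of degree at most $p$ on each cell. Let $\mathcal F_i$ be generated by the first $i$ observations.

Observation $i$ is processed with an $\mathcal F_{i-1}$-measurable knot set $\kappa_i\supseteq\kappa_{i-1}$. Write $K_i=|\kappa_i|$, and let $\Delta_i$ be the largest cell length. Let $P_i$ be the orthogonal projection of $H^1$ onto $\mathbb S(\kappa_i)$, for the inner product $\int(uv+u'v')$. The estimator of Xue and Yao (2022) is
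$$\tilde f_n=\operatorname*{argmin}_{f\in\mathbb S(\kappa_n)}\ \sum_{i=1}^n\{y_i-P_if(x_i)\}^2+\lambda_n\int_0^1\{f^{(q)}(x)\}^2dx. \tag{2.1}$$

For a basis vector $b_n$ of $\mathbb S(\kappa_n)$, it depends on the data through
$$S_n=\sum_{i\le n}P_ib_n(x_i)P_ib_n(x_i)^{\rm T},\qquad T_n=\sum_{i\le n}y_iP_ib_n(x_i).$$
Both can be updated without past observations. We have $\tilde f_n=b_n^{\rm T}U_nT_n$, where $U_n=(S_n+\lambda_n\int b_n^{(q)}b_n^{(q)\rm T})^{-1}$. Together with $\sum y_i^2$, these statistics determine
$$\hat\sigma_n^2=\frac1n\sum_{i\le n}\{y_i-P_i\tilde f_n(x_i)\}^2,\qquad {\rm se}_n^2(x)=\hat\sigma_n^2\,b_n(x)^{\rm T}U_nS_nU_nb_n(x).$$

### 2.2. Greedy knot insertion

The *window* of a cell is its union with the $p$ cells on each side, truncated at $0$ and $1$. Start with $K_0$ knots and fix $\alpha>0$ and $\nu\in(0,1)$. Call $t$ a *decision time* if $t+1>\max(\alpha K_t^{1/\nu},p)$.

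At a decision time, find a window $W$ attaining
$$\tau_t=\max_W\ |W|^q\,\|\tilde f_t^{(q)}\|_{L^2(W)}. \tag{2.2}$$
Then halve a longest cell $J_t$ of that window to obtain $\kappa_{t+1}$. Ties are broken by any fixed convention. At other times $\kappa_{t+1}=\kappa_t$. This is rule (2.4)–(2.5) of Xue and Yao (2022), with no safeguard added.

The decision times are deterministic, and $K_n=\lceil(n/\alpha)^\nu\rceil$ for large $n$. If $K_0$ is large, this formula holds for all $n\ge\alpha K_0^{1/\nu}$.

## 3. Theoretical Results

Throughout, put
$$\beta=\frac1{2q+1},\qquad\theta=\frac2{2q+1},\qquad h_n=(\lambda_n/n)^{1/(2q)}.$$

**Assumption 1.** *The pairs $(x_i,\varepsilon_i)$ are i.i.d., and $x_i$ has a density $\rho$ with $M^{-1}\le\rho\le M$. The error $\varepsilon_i$ is independent of $x_i$, has mean zero and variance $\sigma^2>0$, and satisfies $Ee^{u\varepsilon_i}\le e^{M\sigma^2u^2}$ for all real $u$.*

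**Assumption 2.** *$f_0\in W^{q,\infty}$ and $\|f_0\|_\infty+\|f_0^{(q)}\|_\infty\le R$.*

**Assumption 3.** *For $N=1,2,4,\ldots$ and $N<n\le2N$, we have $\lambda_n=D_Nn^\beta$, where $D_N\in[D,MD]$ is $\mathcal F_N$-measurable and $D>0$.*

Thus the penalty constant may be retuned within a fixed range whenever the sample size doubles, for example by generalized cross-validation.

Fix any $r\ge2$. Unless stated otherwise, positive constants $c,C$ may depend on $p,q,M,\sigma,R,D,\alpha,\nu,r$, but not on $n$, $f_0$, or the initial knots.

We first give an approximation result that does not depend on how the knots are chosen. It controls the $q$th derivative in the uniform norm, which is what (2.2) requires.

**Theorem 1.** *Let Assumptions 1–3 hold, with any knot sequence as in Section 2.1. Fix $\mu>0$ with $\gamma=\beta+\mu<1/(q+1)$. There are events $E_n$ of probability at least $1-Cn^{-r-1}$, and for each $L$ a number $n(L)$, with the following property. If $E_n$ occurs, $n\ge n(L)$, and*
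$$\Delta_i\le Li^{-\gamma}\quad\text{for all }i\le n, \tag{3.1}$$
*then $\|\tilde f_n^{(j)}-\hat f_n^{(j)}\|_\infty\le n^{-\mu/3}h_n^{q-j}$ for $0\le j\le q$.*

The main result shows that the greedy rule enforces (3.1) by itself.

**Assumption 4.** *The knots are generated as in Section 2.2, and one of the following holds.*

*(A) $\beta<\nu<1$, and the initial knots are equally spaced.*

*(B) $(4q+1)/(4q^2-1)<\nu<2q/(2q+1)$, and the initial knots are arbitrary.*

**Theorem 2.** *Under Assumptions 1–4, there are an event $\Omega$ and a time $n_1$, finite on $\Omega$, such that the following hold on $\Omega$ for all $n\ge n_1$.*

*(i) $\Delta_n\le n^{-\beta-c}$, and every cell that meets $[n^{-\beta},1-n^{-\beta}]$ has length at most $C(\log n)^\beta n^{-\nu}$.*

*(ii) $\|\tilde f_n^{(j)}-\hat f_n^{(j)}\|_\infty\le n^{-c}h_n^{q-j}$ for $0\le j\le q$.*

*Moreover,*
$$E\left\{\|\tilde f_n-f_0\|_2^2\,\mathbf 1(\Omega,\ n\ge n_1)\right\}\le Cn^{-2q/(2q+1)}, \tag{3.2}$$
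$$\liminf_{n\to\infty}n^{\nu-c}\Delta_n>0\quad\text{on }\Omega. \tag{3.3}$$
*In case (A), $P(\Omega)\ge1-CK_0^{-r}$ and $n_1=4\alpha K_0^{1/\nu}$. In case (B), $P(\Omega)=1$.*

The rate in (3.2) is minimax (Stone (1982)). For $q=2$, case (B) is $3/5<\nu<4/5$, which includes the value $2/3$ used in the examples of Xue and Yao (2022).

By (3.3) and Fatou's lemma, $n^\nu E\Delta_n\to\infty$ whenever $P(\Omega)>0$. Hence the rule, run with exponent $\nu$, does not satisfy the gap assumption of the earlier theory with that exponent. The long cells lie at the ends of $[0,1]$, where the natural boundary conditions suppress the $q$th derivative.

Next we describe where the knots go.

**Theorem 3.** *Let Assumptions 1–4 hold and let $f_0\in C^q$. Put $s=\sigma D^{-(2q+1)/(4q)}$, and let $\Psi$ be the probability measure with density proportional to*
$$\{|f_0^{(q)}(x)|+s\}^{2/(2q+1)}.$$
*There is $C_0$, depending only on $p,q,M,\nu$, such that almost surely on $\Omega$, for every interval $I\subseteq[0,1]$,*
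$$C_0^{-1}\Psi(I)\le\liminf_n\frac{|\kappa_n\cap I|}{K_n}\le\limsup_n\frac{|\kappa_n\cap I|}{K_n}\le C_0\Psi(I).$$

An interval on which $f_0$ is constant therefore keeps a positive share of the knots. Because $C_0$ does not depend on $f_0$, $\sigma$, or $D$, the theorem identifies the exponent as $2/(2q+1)$ rather than $1/q$.

The data-driven choice of knots needs no correction in pointwise inference.

**Theorem 4.** *Let Assumptions 1–4 hold, with $f_0\in C^q$ and $D_N\equiv D$. Let $\Phi$ be the standard normal distribution function. For each $x\in(0,1)$,*
$$\limsup_n\ \sup_z\left|P\left\{\frac{\tilde f_n(x)-f_0(x)}{{\rm se}_n(x)}\le z\right\}-\Phi(z)\right|\le1-P(\Omega).$$

In case (B), the usual normal interval thus has asymptotically exact coverage for $f_0(x)$. Finally, we consider smaller knot budgets.

**Theorem 5.** *(i) For every $K$ there is $f_0$ satisfying Assumption 2 with $R=2$ whose $L^2$ distance from every spline of degree $p$ with $K$ knots is at least $cK^{-q}$. Hence no insertion rule with $\nu<\beta$ attains the rate in (3.2) uniformly over this class.*

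*(ii) Let Assumptions 1 and 3 hold, let $\nu<1/(2q+4)$, and start the greedy rule from $K_0$ equally spaced knots, with $K_0$ large. There is $f_0$ satisfying Assumption 2 with $R=p!+3$ such that, with probability at least $1-Ce^{-cK_0}$, no knot is ever added to $[0,1/4]$ and $\inf_{n\ge q}\|\tilde f_n-f_0\|_2>0$.*

Several cases remain open. We do not decide whether the rule is consistent for $1/(2q+4)\le\nu\le\beta$. Outside case (B), we do not show that it recovers from a coarse initial mesh. We also do not cover unrestricted cross-validation after every observation.

The proof of Theorem 2 compares two bounds on $\tau_t$. A counting argument in the style of Birman and Solomyak (1967) shows that $\tau_t$ is usually at most of order $n^{-\nu(q+1/2)}$. If a cell of length close to $h_n$ survives, fresh noise often makes $\tau_t$ nearly as large as $n^{-1/2}$. The two bounds conflict when $\nu>\beta$. Theorem 1 justifies both as long as the past mesh is fine, so the argument proceeds by induction over doubling times.

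## 4. Proofs

### 4.1. Auxiliary lemmas

We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. For $0<h\le1$, define
$$\|v\|_{[k]}=\|v\|_k+h^q\|v^{(q)}\|_k\quad(k=1,\infty),\qquad A(u,v)=\int uv\rho+h^{2q}\int u^{(q)}v^{(q)}.$$
Standard interpolation gives $h^j\|v^{(j)}\|_k\lesssim\|v\|_{[k]}$ for $j\le q$, and $h^2\|v'\|_\infty\lesssim\|v\|_{[1]}$.

We use two known facts, valid for arbitrary knots with largest gap $\Delta$. First, there is a linear map $\Pi$ into $\mathbb S(\kappa)$ with
$$\|(v-\Pi v)^{(j)}\|_k\lesssim\Delta^{l-j}\|v^{(l)}\|_k,\qquad0\le j<l\le p+1,\quad1\le k\le\infty, \tag{4.1}$$
and likewise for other degrees (Schumaker (2007, Theorem 6.25)).

Second, let $Q$ be the $L^2$ projection onto splines of a fixed degree. On the product of the $i$th and $j$th cells, its kernel is bounded in absolute value by $Ce^{-c|i-j|}$ divided by the length of their convex hull (Passenbrunner and Shadrin (2014, Lemma 2.1), based on Shadrin (2001)). So $Q$ is uniformly bounded on $L^\infty$, and the absolute mass of its kernel beyond distance $u$ is at most $Ce^{-cu/\Delta}$.

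Let $G=G_h$ be the symmetric kernel defined by $A(G(x,\cdot),v)=v(x)$ for $v\in H^q$. Put $m_h(x)=\int G(x,y)f_0(y)\rho(y)dy$. Upper bounds of the following kind are familiar for equivalent kernels; see Eggermont and LaRiccia (2006).

**Lemma 1.** *For $j\le2q-1$, with constants depending only on $q$ and $M$,*
$$|\partial_x^jG(x,y)|+|h\partial_h\partial_x^jG(x,y)|\lesssim h^{-1-j}e^{-c|x-y|/h}. \tag{4.2}$$
*Likewise, for $j\le q$ and $b_x=\min\{1,x/h,(1-x)/h\}$,*
$$\|\partial_x^jG(x,\cdot)\|_2^2\gtrsim h^{-2j-1}b_x^{4q-2j-1}. \tag{4.3}$$
*Furthermore, $\|m_h-f_0\|_{[\infty]}\lesssim h^q$ and $\|m_h^{(q+1)}\|_\infty\lesssim h^{-1}$. If $f_0\in C^q$, then $h^{-q}(m_h-f_0)\to0$ and $m_h^{(q)}\to f_0^{(q)}$ as $h\to0$, uniformly on compact subsets of $(0,1)$.*

*Proof.* Put $w=G(x,\cdot)$, $\phi(y)=\exp[c\{1+(y-x)^2/h^2\}^{1/2}]$, and $u=\phi w$. For small $c$, Leibniz's rule and interpolation give
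$$\tfrac12A(u,u)\le A(\phi^{-1}u,\phi u)=\phi(x)u(x)\lesssim\{A(u,u)/h\}^{1/2}.$$
Hence $\|\phi w\|_2^2\lesssim1/h$. Also $(-1)^qh^{2q}w^{(2q)}=\delta_x-\rho w$ in $(0,1)$. Interpolation on intervals of length $h$, followed by symmetry, bounds the first term in (4.2). Differentiating the definition of $G$ gives
$$h\partial_hG(x,y)=-2q\Big\{G(x,y)-\int G(x,z)G(z,y)\rho(z)dz\Big\},$$
which bounds the second.

For (4.3), take a rescaled smooth bump $u$ supported within distance $b_xh$ of $x$, with $u^{(j)}(x)=1$. Put $\psi=\rho u+(-1)^qh^{2q}u^{(2q)}$. Then $\int\partial_x^jG(x,y)\psi(y)dy=1$ and $\|\psi\|_2\lesssim h^{2q}(b_xh)^{j-2q+1/2}$. Apply the Cauchy–Schwarz inequality.

The map $f_0\mapsto m_h$ fixes polynomials of degree less than $q$. Subtracting a Taylor polynomial and using (4.2) gives the two bounds on $m_h$. By these bounds and density, it suffices to prove the limits for $f_0\in C^\infty$. By exponential decay, we may also assume that $f_0$ has compact support in $(0,1)$. Then $m_h-f_0=\pm h^{2q}\int G(\cdot,y)f_0^{(2q)}(y)dy$, and (4.2) applies. ∎

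**Lemma 2.** *If $\Delta\le ch$ for a small $c$, then every $u\in\mathbb S(\kappa)$ satisfies*
$$\|u\|_{[\infty]}\lesssim\Lambda:=\sup_{0\ne v\in\mathbb S(\kappa)}|A(u,v)|/\|v\|_{[1]}.$$
*The same holds for $u\in W^{q,\infty}$ with the supremum taken over $H^q$.*

*Proof.* Put $G_x=G(x,\cdot)$. Since $q+1\le2q-1$, (4.1) and (4.2) give $\|G_x\|_{[1]}\lesssim1$ and $\|G_x-\Pi G_x\|_{[1]}\lesssim\Delta/h$. From $u(x)=A(u,G_x)$ we obtain
$$\|u\|_\infty\lesssim\Lambda+(\Delta/h)\|u\|_{[\infty]}.$$
It remains to show that $h^q\|u^{(q)}\|_\infty\lesssim\Lambda':=\Lambda+\|u\|_\infty$.

By the Hahn–Banach theorem, $A(u,v)=\int\xi_0v+h^q\int\xi_1v^{(q)}$ on $\mathbb S(\kappa)$, with $\|\xi_0\|_\infty,\|\xi_1\|_\infty\le\Lambda$. Let $Q$ project onto splines of degree $p-q$. Testing with $q$-fold integrals of such splines gives
$$h^{2q}u^{(q)}=Q(h^q\xi_1+\psi),\qquad\psi(y)=\int_y^1\frac{(x-y)^{q-1}}{(q-1)!}(\xi_0-\rho u)(x)\,dx.$$
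In particular $\|\psi^{(q)}\|_\infty\lesssim\Lambda'$.

Given $x$, choose a subinterval of $[0,1]$ of length $h$ containing $x$. Choose a smooth $\phi$, compactly supported in its interior, with $\|\phi^{(j)}\|_1\lesssim h^{-j}$ and $\int\phi\pi=\pi(x)$ for polynomials $\pi$ of degree less than $q$. Then $|\psi(x)-\int\psi\phi|\lesssim h^q\Lambda'$, and
$$\int\psi\phi=\int(\psi-Q\psi)\phi+(-1)^qh^{2q}\int u\phi^{(q)}-h^q\int(Q\xi_1)\phi.$$
Therefore
$$\|\psi\|_\infty\lesssim h^q\Lambda'+\Delta\|\psi'\|_\infty\lesssim h^q\Lambda'+(\Delta/h)\|\psi\|_\infty.$$
Absorb the last term and use the boundedness of $Q$. For $H^q$, take $\Pi$ and $Q$ to be the identity. ∎

**Lemma 3.** *The $H^1$ projection $P$ onto $\mathbb S(\kappa)$ satisfies*
$$Pv(x)-v(x)=\int e(x,y)v'(y)dy,\qquad|e(x,y)|\lesssim e^{-c|x-y|/\Delta}+\Delta.$$
*Consequently $\|Pv-v\|_\infty\lesssim\min(\|v'\|_1,\Delta\|v'\|_\infty)$ and $\|Pf_0-f_0\|_\infty\lesssim\Delta^q$.*

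*Proof.* Let $Q$ project onto splines of degree $p-1$, and put $\bar Pv(x)=v(0)+\int_0^xQv'$. The kernel of $\bar Pv-v$ is $\{(Q-{\rm Id})\mathbf 1_{[0,x]}\}(y)$. It is $O(e^{-c|x-y|/\Delta})$ because $Q1=1$.

The spline $w=Pv-\bar Pv$ satisfies $\|w\|_{H^1}^2=\int(v-\bar Pv)w$. Hence $\|w\|_\infty\lesssim\|v-\bar Pv\|_1\lesssim\Delta\|v'\|_1$, which accounts for the term $\Delta$. For the last claim, apply the result to $f_0-\Pi f_0$. ∎

### 4.2. Proof of Theorem 1

From now on $N$ is a large power of two. For $N<n\le2N$, the bandwidth $h_n$ lies in $\mathcal H_N=[\bar h/2,M\bar h]$, where $\bar h=D^{1/(2q)}N^{-\beta}$. Note that $nh^{2q+1}\asymp1$ on this range. Define
$$z_{n,h}=\frac1n\sum_{i\le n}\varepsilon_iG_h(\cdot,x_i),\qquad g_n=m_{h_n}+z_{n,h_n},\qquad Y_n=g_n^{(q)}.$$
Given $h_n$, these functions do not involve the knots.

Let $e_i(y)$ be the kernel of Lemma 3 for $P_i$, evaluated at $(x_i,y)$. Let $F$ be the design distribution function and $F_m$ its empirical version. The event $E_n$ requires the following.

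(a) $\max_{i\le n}|\varepsilon_i|\le\log n$, and $\|F_m-F\|_\infty\le m^{-1/2}\log n$ for all $m\le n$.

(b) For $y$ outside a set of measure at most $n^{-2}$, and for all $m\le n$,
$$\sum_{i\le m}|e_i(y)|\le C\sum_{i\le m}\Delta_i+m^{1/2}\log n,\qquad\Big|\sum_{i\le n}\varepsilon_ie_i(y)\Big|\le C\Big(1+\sum_{i\le n}|e_i(y)|\Big)^{1/2}\log n.$$

(c) $\|z_{n,h}^{(j)}\|_\infty\le h^{q-j}\log n$ for $j\le q+1$ and $h\in\mathcal H_N$.

Each requirement fails with probability $O(n^{-r-1})$. For (a), use the sub-Gaussian and Dvoretzky–Kiefer–Wolfowitz bounds.

For (b), fix $y$. We have $|e_i(y)|\le C$ and $E(|e_i(y)|\mid\mathcal F_{i-1})\le C\Delta_i$, so Azuma's inequality gives the first bound. For the second, use the supermartingales $\exp(u\sum\varepsilon_ie_i-M\sigma^2u^2\sum e_i^2)$ with $u=\pm2^{-j}$, $0\le j\le\log_2n$. Both bounds fail with probability $O(n^{-r-3})$. Now apply Fubini's theorem and Markov's inequality.

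For (c), condition on a design satisfying (a). By (4.2), $z_{n,h}^{(j)}(x)$ is sub-Gaussian with scale $O(h^{q-j})$. Take a union bound over a polynomially fine grid in $(x,h)$, including one-sided limits at the design points. When the errors obey (a), the function has a polynomial Lipschitz constant between grid points, by (4.2) and the differential equation for $G$.

Work on $E_n$ and assume (3.1). Constants may now depend on $L$ and $\gamma$. Put $d=n^{-\gamma}$ and $|v|_*=\|v'\|_1+n^{-1}\|v'\|_\infty$. For $m\le n$, (a) and (b) give
$$\sum_{i\le m}|(P_iv-v)(x_i)|\lesssim m^{1-\gamma}|v|_*\log n,\qquad\sum_{i\le m}|v(x_i)|\lesssim m\|v\|_1+m^{1/2}|v|_*\log n. \tag{4.4}$$
Summing over dyadic ranges of $i$ and using $(q+1)\gamma<1$, we get
$$\sum_{i\le n}\Delta_i^j|P_iv(x_i)|\lesssim nd^j(\|v\|_1+d|v|_*\log n),\qquad0\le j\le q. \tag{4.5}$$
This derivation is valid for every exponent $\gamma\in[0,1/(q+1))$ in (3.1).

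Let $h=h_n$, $\delta=d/h\asymp n^{-\mu}$, and
$$A_n(u,v)=\frac1n\sum_{i\le n}P_iu(x_i)P_iv(x_i)+h^{2q}\int u^{(q)}v^{(q)}.$$
Write $P_iuP_iv-uv=(P_iu-u)P_iv+u(P_iv-v)$. Lemma 3, (a), (4.4), (4.5), and $|v|_*\lesssim\|v\|_{[1]}/h$ yield
$$|A_n(u,v)-A(u,v)|\lesssim\delta\log n\,\|u\|_{[\infty]}\|v\|_{[1]}. \tag{4.6}$$
Thus Lemma 2 also holds for $A_n$ when $n$ is large.

For $v\in\mathbb S(\kappa_n)$, the equations defining $\tilde f_n$ and $g_n$ give
$$A_n(\tilde f_n-g_n,v)=(A-A_n)(g_n-f_0,v)+\frac1n\sum\varepsilon_i(P_iv-v)(x_i)+\frac1n\sum(f_0-P_if_0)(x_i)P_iv(x_i).$$
By Lemma 1 and (c), $\|g_n-f_0\|_{[\infty]}\lesssim h^q\log n$. By (4.6), (b), and (4.5), the three terms are bounded by $Ch^q\|v\|_{[1]}$ times $\delta\log^2n$, $\delta^{1/2}\log n$, and $\delta^q$, respectively. Also $\|g_n-\Pi g_n\|_{[\infty]}\lesssim\delta h^q\log n$ by (4.1), Lemma 1, and (c).

Applying the stability bound to $\tilde f_n-\Pi g_n$, we conclude that
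$$\|\tilde f_n-g_n\|_{[\infty]}\lesssim h^qn^{-\mu/2}\log^2n,\qquad\|\tilde f_n-f_0\|_{[\infty]}\lesssim h^q\log n. \tag{4.7}$$
The same argument on $H^q$, with every $P_i$ replaced by the identity, gives (4.7) for $\hat f_n$. The triangle inequality and interpolation finish the proof. ∎

For later use, Lemma 3 and (4.7) imply
$$\|f_0-P_i\tilde f_n\|_\infty\lesssim\Delta_i^q+(1+\Delta_i/h)h^q\log n. \tag{4.8}$$

### 4.3. Two probabilistic lemmas

We consider $N$ for which $K_n=\lceil(n/\alpha)^\nu\rceil$ when $n\ge N$. Let $\mathcal T_N$ be the set of decision times in $(3N/2,2N]$. It has of order $N^\nu$ elements, with consecutive spacings of order $N^{1-\nu}$.

**Lemma 4.** *(i) If $EX=0$ and $EX^4\le C(EX^2)^2$, then for every real $y$,*
$$P\{|y+X|\ge\tfrac12(y^2+EX^2)^{1/2}\}\ge c.$$

*(ii) Let $N^{1-\nu}\le w=o(N)$. Suppose that events $V_t\in\mathcal F_t$, $t\in\mathcal T_N$, satisfy $P(V_t\mid\mathcal F_{t-w})\ge c_1>0$. With probability at least $1-Ne^{-cN/w}$, a fraction at least $c_1/2$ of them occur.*

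*(iii) Take an interval $J$ and $m$ independent design points. With probability at least $1-Ce^{-cm|J|}$, every polynomial $\pi$ of degree at most $p$ satisfies*
$$\sum_{x_i\in J}\pi(x_i)^2\ge cm\|\pi\|_{L^2(J)}^2.$$

*Proof.* Part (i) is the Paley–Zygmund inequality applied to $(y+X)^2$.

For (ii), divide $\mathcal T_N$ into classes, each containing of order $N/w$ times that are at least $w$ apart. Apply Azuma's inequality in each class.

For (iii), divide $J$ into a large fixed number of equal pieces. By Markov's polynomial inequality, $|\pi|\ge\frac12\max_J|\pi|$ on one of them. With the stated probability, each piece contains at least $cm|J|$ points. ∎

**Lemma 5.** *Fix an interval $I$ of positive length. For large $N$, with probability at least $1-CN^{-r}$,*
$$\int_I|Y_t|^\theta\ge C_1^{-1}\int_I(|m_{h_t}^{(q)}|+s)^\theta\quad(N<t\le2N),\qquad\int_I\max_{N<t\le2N}|z_{t,h_t}^{(q)}|^\theta\le C_1s^\theta|I|.$$
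*Here $s$ is as in Theorem 3, and $C_1$ depends only on $q$ and $M$.*

*Proof.* Bound a supremum over $h$ by the value at one endpoint plus the integral of the absolute $h$-derivative. Doob's inequality and (4.2) then give
$$E\sup_{N<t\le2N,\ h\in\mathcal H_N}|z_{t,h}^{(j)}(x)|^2\le C(q,M)\,\sigma^2N^{-1}\bar h^{-2j-1},\qquad j\le q. \tag{4.9}$$
For $j=q$, the right side is $C(q,M)s^2$.

Now fix $t$, $h$, and $x\in[h,1-h]$. By (4.3), the variance of $z_{t,h}^{(q)}(x)$ is at least $c(q,M)s^2$. Its fourth moment satisfies the condition of Lemma 4(i), by (4.2) and $Nh\to\infty$. Hence
$$E|m_h^{(q)}(x)+z_{t,h}^{(q)}(x)|^\theta\ge c(q,M)(|m_h^{(q)}(x)|+s)^\theta.$$
The two excluded end intervals have length $o(1)$, and $m_h^{(q)}$ is bounded.

It remains to show concentration of
$$\int_I\sup_{t,h}|z_{t,h}^{(q)}|\qquad\text{and}\qquad\int_I\big(|m_h^{(q)}+z_{t,h}^{(q)}|+1/\log N\big)^\theta.$$
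Clipping the errors at $\pm\log N$ changes these variables with probability $O(N^{-r})$, and changes their means by $o(1)$. After clipping, (4.2) shows that replacing one observation changes either variable by $O(N^{-1}\bar h^{-q}\log^2N)$. The squares of these bounds sum to $O(\bar h\log^4N)$.

By McDiarmid's inequality, a deviation exceeding $1/\log N$ has probability at most $2\exp\{-c/(\bar h\log^6N)\}$. Take a union bound over $t$ and a polynomially fine grid of $h$, and extend to all $h$ by (4.2). Removing the added $1/\log N$ costs $o(1)$, and all such errors are absorbed because $s>0$. Jensen's inequality completes the second claim. ∎

### 4.4. Proof of Theorem 2

Fix $0<\mu\le(\nu-\beta)/2$ with $\gamma=\beta+\mu<1/(q+1)$. In case (B), $\mu$ will be reduced further. The induction step is the following lemma.

**Lemma 6.** *There are events $\Omega_N$ of probability at least $1-CN^{-r}$ with the following property. Suppose that $\Omega_N$ occurs, (3.1) holds with $n=2N$, and $N\ge N(L)$. Then $\Delta_{2N+1}\le(4N)^{-\gamma}$. Moreover, the bound on interior cells in Theorem 2(i) holds for $2N<n\le4N$, with a constant independent of $L$.*

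*Proof.* Include in $\Omega_N$ the events $E_t$ for $N<t\le2N$, and the event of Lemma 5 for $[0,1]$. Further events, also independent of $L$, are added in Steps 2 and 3.

*Step 1: counting insertions.* Put $\zeta=N^{-\mu/3}$. We have $\|Y_t'\|_\infty\lesssim\bar h^{-1}\log N$, and all windows have length $O(N^{-\gamma})$. Together with (4.7), this gives
$$\big|\,|W|^{-1/2}\|\tilde f_t^{(q)}\|_{L^2(W)}-|Y_t(x)|\,\big|\le\zeta \tag{4.10}$$
for every window $W$ at time $t$ and every $x\in W$.

Recall that $(q+1/2)\theta=1$. At a decision time, every cell $J$ therefore satisfies
$$\tau_t^\theta\ge|J|\,(|Y_t(x)|-\zeta)_+^\theta,\qquad x\in J. \tag{4.11}$$
The cell that is halved satisfies
$$\tau_t^\theta\le(2p+1)|J_t|\,(|Y_t(x)|+\zeta)^\theta,\qquad x\in J_t. \tag{4.12}$$

Let $k_t(I)$ be the number of cells that meet an interval $I$. Averaging (4.11) over each such cell and summing gives
$$k_t(I)\tau_t^\theta\ge\int_I|Y_t|^\theta-\zeta^\theta. \tag{4.13}$$

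To count insertions, write $1=\int\mathbf 1_{J_t}/|J_t|$. The successive cells containing a given point have lengths that halve, so their reciprocal lengths form a geometric series. By (4.12), for every $\tau>0$,
$$\#\{\text{decision times }t\in(N,2N]:\tau_t\ge\tau,\ J_t\subseteq I\}\le\frac{4p+2}{\tau^\theta}\int_I\Big(\max_{N<t\le2N}|Y_t|+\zeta\Big)^\theta. \tag{4.14}$$

Take $I=[0,1]$ and use Lemma 5. From (4.13), $\tau_t^\theta\gtrsim N^{-\nu}$. Since $\|Y_t\|_\infty\lesssim\log N$, (4.12) then gives $|J_t|\ge N^{-2}$. From (4.14),
$$\tau_t\ge\tau\text{ on a fixed positive fraction of }\mathcal T_N\quad\Longrightarrow\quad\tau^\theta\lesssim N^{-\nu}. \tag{4.15}$$

*Step 2: cells away from the ends.* Consider grid points $x=j/N$, and put $\bar b_x=\min\{1,x/\bar h,(1-x)/\bar h\}$. Suppose first that $\bar b_x\ge N^{-\mu/(4q)}$.

Take $w=\lfloor N/(C_2\log N)\rfloor$ with $C_2$ large, and let $t\in\mathcal T_N$. Given $\mathcal F_{t-w}$, the bandwidth $h_t$ is known. Thus $Y_t(x)$ is a known number plus a sum of $w$ independent centered terms. By (4.3), the variance of this sum is at least $c(w/N)\bar b_x^{2q-1}$. Lemma 4(i) applies, by (4.2) and $w\bar h\bar b_x^{2q-1}\to\infty$.

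By Lemma 4(ii) and a union bound, we may include in $\Omega_N$ the event that, for every such $x$,
$$|Y_t(x)|\ge c\,\bar b_x^{q-1/2}(\log N)^{-1/2}$$
on a fixed positive fraction of $\mathcal T_N$. For large $N$, the right side exceeds $N^{-\mu/4}$, which exceeds $2\zeta$.

Cells only shrink with time. By (4.11) and (4.15), any cell $J$ of $\kappa_{2N+1}$ containing $x$ has
$$|J|\lesssim N^{-\nu}(\log N)^\beta\,\bar b_x^{-\theta(q-1/2)}\lesssim N^{-\nu+\mu/4}=o(N^{-\gamma}). \tag{4.16}$$

*Step 3: cells near the ends.* Here the fluctuations of $Y_t$ can be smaller than $\zeta$, so we use the normal equations directly. By symmetry, consider a grid point $x<\bar hN^{-\mu/(4q)}$. Cells are taken to be half-open when we refer to the cell containing $x$.

Put $w=\lfloor N/(\log N)^p\rfloor$ and let $t\in\mathcal T_N$. In the mesh $\kappa_{t-w+1}$, take the cell containing $x$ and the next $p-q$ cells to its right. Suppose that these exist and that the first has length $H\ge(4N)^{-\gamma}$. Let $B\ge0$ be the B-spline of degree $p-q$ supported on these cells, with $\int B=1$. Let $b\ge H$ be the right endpoint of its support. Define
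$$v(y)=b^{1-q}\int_y^1(u-y)^{q-1}B(u)\,du\ \in\ \mathbb S(\kappa_{t-w+1}).$$

Since $B\lesssim1/|\operatorname{supp}B|$, at least half of its mass lies to the right of $cb$. Thus $v$ is supported in $[0,b]$, and
$$0\le v\le1,\qquad\|v\|_2^2\asymp b,\qquad\|v'\|_\infty\lesssim b^{-1},\qquad\|v^{(q)}\|_2\lesssim b^{1-q}H^{-1/2}.$$

The function $v$ is $\mathcal F_{t-w}$-measurable, and $P_iv=v$ for $i>t-w$. Also $wb\to\infty$. By Lemma 4(i), the event
$$\Big|\sum_{i\le t}\varepsilon_iP_iv(x_i)\Big|\ge c(wb)^{1/2} \tag{4.17}$$
has conditional probability at least $c$ given $\mathcal F_{t-w}$. Declare it to hold whenever the conditions used to define $v$ fail. By Lemma 4(ii), we may include in $\Omega_N$ that, for each such $x$, (4.17) holds on a fixed positive fraction of $\mathcal T_N$.

Suppose now that the cell containing $x$ at time $2N+1$ is longer than $(4N)^{-\gamma}$. By (3.1), $v$ is defined for every $t\in\mathcal T_N$, and $b\lesssim\bar hN^{-\mu/(4q)}$.

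The list of $p-q+1$ cells used to define $v$ seldom changes during $(N,2N]$. Every cell halved in this period has length at least $N^{-2}$, so the first cell is halved $O(\log N)$ times. While the first is unchanged, the second is halved $O(\log N)$ times, and so on. There are therefore $O((\log N)^{p-q+1})$ changes.

Each change falls within $w$ steps before at most $CN^\nu(\log N)^{-p}$ decision times. Since $q\ge2$, all but $o(N^\nu)$ times $t\in\mathcal T_N$ have no change in the preceding $w$ steps. At such a time, $\operatorname{supp}v^{(q)}$ lies in the current window of the cell containing $x$.

The normal equation for (2.1) is
$$\lambda_t\int\tilde f_t^{(q)}v^{(q)}=\sum_{i\le t}\varepsilon_iP_iv(x_i)+\sum_{i\le t}(f_0-P_i\tilde f_t)(x_i)P_iv(x_i).$$
By (4.5) and (4.8), the last sum is
$$O(Nb\bar h^q\log^2N)=O\{(Nb)^{1/2}(b/\bar h)^{1/2}\log^2N\}=o\{(wb)^{1/2}\}.$$
Hence, on a fixed positive fraction of $\mathcal T_N$,
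$$\tau_t\ge H^q\,\frac{|\int\tilde f_t^{(q)}v^{(q)}|}{\|v^{(q)}\|_2}\gtrsim\frac{H^{2q}w^{1/2}}{N\bar h^{2q}}\gtrsim N^{-1/2-2q\mu}(\log N)^{-p/2}.$$
By (4.15), the right side must be $O(N^{-1/2-(q+1/2)(\nu-\beta)})$. This contradicts $\mu\le(\nu-\beta)/2$.

Every cell longer than $2/N$ has a grid point in its interior. Steps 2 and 3 therefore give $\Delta_{2N+1}\le(4N)^{-\gamma}$. For a cell that meets $[n^{-\beta},1-n^{-\beta}]$, such a point has $\bar b_x\gtrsim1$, so (4.16) gives the interior bound. Shorter cells satisfy that bound trivially. ∎

*Case (A).* We may assume that $K_0$ is large, since otherwise the probability bound is vacuous for large $C$. Let $N_0$ be the least power of two with $N_0\ge\alpha K_0^{1/\nu}$. Since $\gamma<\nu$,
$$\Delta_i\le(K_0-1)^{-1}\le i^{-\gamma}\qquad(i\le2N_0).$$
On $\Omega=\bigcap_{N\ge N_0}\Omega_N$, induction using Lemma 6 with $L=1$ gives $\Delta_i\le i^{-\gamma}$ for all $i$. Also $P(\Omega)\ge1-CK_0^{-r}$.

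*Case (B).* We must first show that the rule escapes from a coarse mesh, where Theorem 1 is unavailable. Reduce $\mu$ so that
$$\beta+\mu<1-\nu,\qquad\nu':=\beta+\frac{(1+\nu)/2+(2q+2)\mu}{q}<\nu.$$
The two inequalities in (B) make this possible.

Fix $\gamma_0\in[0,\beta]$. We claim that, almost surely,
$$\Delta_n=O(n^{-\gamma_0})\quad\Longrightarrow\quad\Delta_n=O(n^{-\gamma_0-\mu}). \tag{4.18}$$

For $t\in\mathcal T_N$, let $t'$ be the preceding decision time. The mesh is constant during $(t',t]$ and is $\mathcal F_{t'}$-measurable. Let $J$ be its leftmost longest cell, and put $H=|J|$. Define $\mathcal Lu=H^{-1}\int_Ju^{(q)}$, and let $v\in\mathbb S(\kappa_t)$ solve $tA_t(v,u)=\mathcal Lu$ for all $u\in\mathbb S(\kappa_t)$. Then
$$\mathcal L\tilde f_t=\sum_{i\le t}y_iP_iv(x_i).$$

Condition on $\mathcal F_{t'}$ and on the design points in $(t',t]$. This fixes $v$, and the only remaining random term is $\sum_{t'<i\le t}\varepsilon_iv(x_i)$. If $H\ge N^{-\gamma_0-\mu}$, then $(t-t')H\to\infty$. Lemma 4(i) and (iii) then show that
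$$|\mathcal L\tilde f_t|\ge cN^{(1-\nu)/2}\|v\|_{L^2(J)} \tag{4.19}$$
has probability at least $c$ given $\mathcal F_{t'}$. By Azuma's inequality and the Borel–Cantelli lemma, almost surely for all large $N$, a fixed positive fraction of $\mathcal T_N$ satisfies (4.19) or has $H<N^{-\gamma_0-\mu}$. Almost surely, all $E_t$ with large $t$ occur as well.

Assume the left side of (4.18), and put $\ell=N^{-\gamma_0}\log N$. Then $\Delta_t=o(\ell)$ and $h_t\lesssim\ell$. Fix a smooth compactly supported $\phi$ with $\phi^{(q)}=1$ on $[-1,1]$. Take $x_J\in J$ and set $u=\Pi\{\ell^q\phi((\cdot-x_J)/\ell)\}$. By (4.1),
$$\mathcal Lu\ge\tfrac12,\qquad\|u\|_\infty+|u|_*\lesssim\ell^q,\qquad\|u\|_1\lesssim\ell^{q+1},\qquad\|u^{(q)}\|_2^2\lesssim\ell.$$

Lemma 3 gives $\|P_iu\|_\infty\lesssim\ell^q$. Using (4.5) with exponent $\gamma_0$, we obtain $tA_t(u,u)\lesssim N\ell^{2q+1}$. Since $v$ is a polynomial on $J$, Markov's inequality and the Cauchy–Schwarz inequality give
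$$H^{-q-1/2}\|v\|_{L^2(J)}\gtrsim\mathcal Lv=tA_t(v,v)\ge\frac{(\mathcal Lu)^2}{tA_t(u,u)}\gtrsim\frac1{N\ell^{2q+1}}.$$

Suppose that $\Delta_{2N}\ge N^{-\gamma_0-\mu}$. Then (4.19) holds on a fixed positive fraction of $\mathcal T_N$, and at those times
$$\tau_t\ge H^{q+1/2}|\mathcal L\tilde f_t|\gtrsim N^{-(1+\nu)/2}(H/\ell)^{2q+1}\gtrsim N^{-(1+\nu)/2-(2q+2)\mu}.$$

Comparison with $f=0$ in (2.1) gives $\lambda_t\|\tilde f_t^{(q)}\|_2^2\le\sum_{i\le t}y_i^2=O(N)$ almost surely. Hence $\tau_t\lesssim|J_t|^qN^{q\beta}$, and $|J_t|\gtrsim N^{-\nu'}$ at these times. By the geometric series used for (4.14), only $O(N^{\nu'})=o(N^\nu)$ cells this long can ever be halved. This contradiction proves (4.18).

Start with $\gamma_0=0$ and apply (4.18) finitely many times, ending with $\gamma_0=\beta$. Almost surely, (3.1) then holds for all $n$ with some finite $L$. By the Borel–Cantelli lemma, $\Omega_N$ occurs for all large $N$. Let $\Omega$ be this event of probability one, and take $n_1$ large enough for Theorem 1 and Lemma 6 to apply.

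*Conclusion in both cases.* Lemma 6 gives (i), and Theorem 1 gives (ii). The bound (3.2) follows from (4.7), Lemma 1, and (4.9) with $j=0$.

For (3.3), the variational equation for $g_t$ implies the natural boundary condition $Y_t(0)=0$. Suppose that the first cell is halved at a time in $(N,2N]$, with $N$ large. By (4.12) and $\tau_t^\theta\gtrsim N^{-\nu}$, its length is at least $cN^{-\nu}\zeta^{-\theta}$. Hence the first cell at time $n$ eventually has length at least $cn^{-\nu+\mu\theta/3}$. ∎

### 4.5. Proof of Theorem 3

Here constants depend only on $p,q,M,\nu$. Put $\mathcal I=\int_0^1(|f_0^{(q)}|+s)^\theta$. By monotonicity, it suffices to treat intervals with rational endpoints. Lemmas 1 and 5 and the Borel–Cantelli lemma show that, for each such interval $I$ and all large $N$,
$$\min_{N<t\le2N}\int_I|Y_t|^\theta-\zeta^\theta\ge c\,\mathcal I\Psi(I),\qquad\int_I\Big(\max_{N<t\le2N}|Y_t|+\zeta\Big)^\theta\le C\,\mathcal I\Psi(I).$$

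For the lower bound, note that $(N,2N]$ contains at least $cK_N$ decision times. By (4.14) for $[0,1]$, one of them has $\tau_t^\theta\le C\mathcal I/K_N$. At that time, (4.13) gives $k_t(I)\ge cK_N\Psi(I)$. Knots are never removed, so $|\kappa_n\cap I|\ge cK_n\Psi(I)-1$ for $2N<n\le4N$.

For the upper bound, (4.13) for $[0,1]$ gives $\tau_t^\theta\ge c\mathcal I/K_N$ at every decision time in $(N,2N]$. Let $I'$ be a slightly larger rational interval that is a neighborhood of $I$ in $[0,1]$. For large $N$, any cell whose midpoint lies in $I$ is contained in $I'$. By (4.14), at most $CK_N\Psi(I')$ knots are added to $I$ during this period. Sum the geometric series over $N$, and let $I'$ decrease to $I$. ∎

### 4.6. Proof of Theorem 4

Write $h=h_n$ and $G_x=G(x,\cdot)$. The variance of $z_{n,h}(x)$ is $V_n=\sigma^2n^{-1}\int G_x^2\rho$, and $V_n\asymp h^{2q}$ by Lemma 1. Lyapunov's theorem shows that $z_{n,h}(x)/V_n^{1/2}$ converges in distribution to $N(0,1)$. On $\Omega$, Lemma 1 and (4.7) give
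$$\tilde f_n(x)-f_0(x)=z_{n,h}(x)+o(h^q).$$
It remains to show that ${\rm se}_n^2(x)/V_n\to1$ almost surely on $\Omega$.

By (4.8) and the law of large numbers, $\hat\sigma_n^2\to\sigma^2$. Let $v_x\in\mathbb S(\kappa_n)$ solve $A_n(v_x,v)=v(x)$ for all $v\in\mathbb S(\kappa_n)$. Then
$${\rm se}_n^2(x)=\hat\sigma_n^2n^{-2}\sum_{i\le n}\{P_iv_x(x_i)\}^2.$$

Any functional of norm one with respect to $\|\cdot\|_{[1]}$ has the form $A_n(u,\cdot)$, with $\|u\|_{[\infty]}\lesssim1$ by stability. Its value at $v_x$ is $u(x)$. Thus $\|v_x\|_{[1]}\lesssim1$.

Next, $A_n(v_x-G_x,v)=(A-A_n)(G_x,v)$. By (4.1) and (4.2), $\|G_x\|_{[\infty]}\lesssim1/h$ and $\|G_x-\Pi G_x\|_{[\infty]}=o(1/h)$. Stability and (4.6) give $\|v_x-G_x\|_{[\infty]}=o(1/h)$. Using (4.6) again,
$$\frac1n\sum_{i\le n}\{P_iv_x(x_i)\}^2=\int v_x^2\rho+o(1/h)=\int G_x^2\rho+o(1/h),$$
as required.

Replace the studentized statistic by $z_{n,h}(x)/V_n^{1/2}$ outside $\Omega$. By Slutsky's theorem, the modified statistic is asymptotically standard normal. The modification changes any probability by at most $1-P(\Omega)$. ∎

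### 4.7. Proof of Theorem 5

(i) Take $f_0(x)=\omega^{-q}\cos(\omega x)$ with $\omega=CK$. A spline with $K$ knots changes sign at most $(p+1)K$ times. For large $C$, it therefore has the opposite sign to $f_0$, or vanishes, throughout a fixed positive fraction of the intervals between consecutive zeros of $f_0$. These intervals contribute at least $c\omega^{-2q}$ to the squared error.

(ii) Choose an initial knot $\xi\in[1/3,1/2]$, and put $f_1(x)=(x-\xi)_+^p$. Then $P_if_1=f_1$ for all $i$. Let $f_2\ne0$ be smooth and supported inside the first initial cell $I_1$. Choose it orthogonal in $L^2(\rho)$ to the polynomials of degree at most $p$, and scale it so that $\|f_2\|_\infty\le1/K_0$ and $\|f_2^{(q)}\|_\infty\le1$.

Set $f_0=f_1+f_2$. As long as $I_1$ has not been halved,
$$\int(\tilde f_n-f_0)^2\rho\ge\int f_2^2\rho>0.$$

Let stage $k\ge K_0$ consist of the observations processed with $k$ knots. It has $n_k\gtrsim k^{1/\nu-1}$ observations and ends at a decision time $t\asymp k^{1/\nu}$. We prove two statements by induction on $k$.

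1. Every cell at stage $k$ has length at least $k^{-2}$.
2. Every window selected before stage $k$ contained a cell to the right of $\xi$.

*The mesh to the left of $\xi$.* By statement 2, a cell to the left of $\xi$ is halved only when it is among the $2p$ cells nearest to $\xi$. It must also be at least as long as every cell between it and $\xi$. In particular, $[0,1/4]$ receives no knots when $K_0$ is large.

Adjacent cells to the left of $\xi$ have length ratio at most $4^p$. Indeed, the two cells adjoining a knot have equal lengths when that knot first appears. The one nearer to $\xi$ can be halved at most $2p$ times, because each halving adds a cell between the knot and $\xi$. The farther one is halved only when it is at least as long as the nearer one.

*The sampling events.* Condition on a past satisfying statements 1 and 2. With probability at least $1-Ce^{-ck}$, the conclusion of Lemma 4(iii) holds for the observations of stage $k$ on every cell, and
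$$\Big|\sum_{\text{stage }k}\{\varepsilon_i+f_2(x_i)\}v(x_i)\Big|\lesssim k^{1/2}\Big\{\sum_{\text{stage }k}v(x_i)^2\Big\}^{1/2} \tag{4.20}$$
for all splines $v$ on the current mesh. The first assertion follows from $n_kk^{-2}\gtrsim k$.

For the errors in (4.20), use the sub-Gaussian bound for a projection of rank at most $k+p$. For the terms involving $f_2$, apply Hoeffding's inequality to $f_2(x_i)\pi(x_i)$, with $\pi$ ranging over an orthonormal polynomial basis on $I_1$. These variables are bounded and centered. Their contribution is thus $O\{(kn_k)^{1/2}\|v\|_{L^2(I_1)}\}$, and Lemma 4(iii) converts this to (4.20).

*The next decision.* Put $u=\tilde f_t-f_1$. The normal equation gives
$$tA_t(u,u)=\sum_{i\le t}\{\varepsilon_i+f_2(x_i)\}P_iu(x_i)-\lambda_t\int f_1^{(q)}u^{(q)}.$$
Apply (4.20) in each stage, and then the Cauchy–Schwarz inequality. This yields $tA_t(u,u)\lesssim k^2+\lambda_t$, where $\lambda_t\asymp k^{\beta/\nu}$.

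In stage $k$ we have $P_iu=u$. Therefore every cell $J$ satisfies
$$|J|^{2q}\|u^{(q)}\|_{L^2(J)}^2\lesssim\|u\|_{L^2(J)}^2\lesssim\frac{k^2+\lambda_t}{n_k}\lesssim k^{3-1/\nu}+k^{1-(1-\beta)/\nu}=o(k^{-2q-1}), \tag{4.21}$$
where the last step uses $\nu<1/(2q+4)$.

On $[0,\xi]$ we have $\tilde f_t=u$. By (4.21) and the bound on adjacent lengths, every window inside $[0,\xi]$ has criterion value $o(k^{-q-1/2})$ in (2.2).

On the other hand, some cell inside $[3/4,1]$ has length at least $1/(5k)$, and $f_1^{(q)}\ge c$ there. By (4.21), $\tau_t\gtrsim k^{-q-1/2}$. For large $K_0$, the selected window therefore contains a cell to the right of $\xi$. This preserves statement 2.

Finally, the bound on $tA_t(u,u)$ gives $\|\tilde f_t^{(q)}\|_2\lesssim k$. Hence $|J_t|^q\gtrsim\tau_t/k$, and so $|J_t|\gtrsim k^{-7/4}$. This preserves statement 1. Summing the failure probabilities over $k\ge K_0$ completes the proof. ∎
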